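# An Explicit Bi-Lipschitz Coorbit Embedding of Point Clouds with Logarithmically Many Templates

Claude

*Autonomous unpublished manuscript*

## Abstract

A cloud of $n$ points in $\mathbb R^d$ can be encoded by projecting it onto $k$ fixed vectors (templates) and sorting each projection. Injectivity requires $k>(d-1)\log_2 n$, whereas the known explicit constructions use $k=n(d-1)+1$. We construct explicit integer templates with $k=O(d\log d\log n)$. For fixed $d$ this number is optimal up to a constant factor, and the entries have $n^{o(1)}$ bits. For each fixed $\varepsilon>0$, a variant has $k=O((d\log n)^{1+\varepsilon})$, entries of $\mathrm{poly}(d\log n)$ bits, and distortion at most $\exp(\mathrm{poly}(d\log n))$. For fixed $d$, a randomized variant has both $k=O(\log n)$ and quasi-polynomial distortion. The constants are large, and we do not obtain polynomial distortion.

## 1 Introduction and Background

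### 1.1 Motivation

An algorithm that takes vectors as input can be applied to unordered point sets once those sets have been given coordinates. The coordinates should ignore the order of the points, determine the set, and respect distances. Barrett, Kiem and Wadas [4] construct such coordinates by sorting the projections of a cloud onto $n(d-1)+1$ vectors from the rational normal curve. Their map has about $dn^2$ outputs for an input of size $dn$.

Far fewer projections suffice if the directions are generic. A theorem about generic directions, however, does not tell us which numbers to use, how many digits to store, or how stable the resulting map is. This paper supplies that information for a nearly optimal number of projections.

Section 2 reviews earlier work, and Section 3 defines our templates. Section 4 proves a bound on matchings whose edges are nearly orthogonal to the templates. Section 5 converts that bound into Lipschitz constants, and Section 6 discusses cost and other group actions.

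### 1.2 The Sorting Embedding

Throughout, $n,d\ge2$. A cloud is a matrix $X\in\mathbb R^{d\times n}$ taken up to a permutation of its columns. The quotient metric is
$$D(X,Y)=\min_{\sigma\in S_n}\|X-\sigma\cdot Y\|_F .$$
Templates $\boldsymbol z=(z_1,\dots,z_k)$ in $\mathbb R^d$ define the invariant map
$$\Phi_{\boldsymbol z}(X)=\big(\mathtt{sort}(X^Tz_1),\dots,\mathtt{sort}(X^Tz_k)\big)\in\mathbb R^{kn},$$
which is a coorbit embedding [4, Proposition 4.1]. We call it **bi-Lipschitz** if there are $\alpha,\beta>0$ with
$$\alpha D(X,Y)\le\|\Phi_{\boldsymbol z}(X)-\Phi_{\boldsymbol z}(Y)\|\le\beta D(X,Y)$$
for all real $X,Y$. Its **distortion** is the least possible value of $\beta/\alpha$.

**Question 1.1.** Can we write down about $d\log n$ templates, with entries of moderate length, and prove a bound on the distortion of $\Phi_{\boldsymbol z}$?

Theorem 5.1 answers this question. The table lists three of its cases, with $0<\varepsilon\le1$. In each row, the logarithm of the distortion obeys a bound of the same form as the number of bits.

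| Construction | Number of templates | Bits per entry |
|---|---|---|
| Explicit | $O(d\log d\log n)$ | $(d\log_2 2n)^{O(\log d\,\log\log 2n)}$ |
| Explicit | $O(\varepsilon^{-1}(d\log n)^{1+\varepsilon})$ | $(d\log_2 2n)^{O(1/\varepsilon^2)}$ |
| Random, on the rational normal curve | $O(d^2\log n)$ | $(d\log_2 2n)^{O(1)}$ |

The random construction succeeds, for all clouds at once, with probability at least $1-n^{-2}$.

## 2 The Number of Templates

### 2.1 Explicit Templates

The map $\Phi_{\boldsymbol z}$ was studied by Balan, Haghani and Singh [3], who showed that it is bi-Lipschitz whenever it separates orbits. Rényi [8] showed that $n+1$ distinct directions suffice in the plane. Theorem 4.2 of [4] gives $n(d-1)+1$ explicit templates in every dimension, and any such number of vectors in general position will do [5, Theorem 4]. We know of no earlier explicit family of rational templates whose size is $o(n)$.

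The known lower bound is much smaller.

**Theorem 2.1** (Theorem 5 in [5]). *If $\Phi_{\boldsymbol z}$ separates orbits, then $\lceil k/(d-1)\rceil>\log_2n+1$. In particular, $k>(d-1)\log_2n$.*

The same paper obtains distortion $O(n^2)$ using on the order of $n^2d$ templates, and shows that the distortion is always $\Omega(\sqrt n)$.

### 2.2 Generic Templates

Matoušek, Přívětivý and Škovroň [7] proved that almost every choice of $O(\log n\log\log n)$ directions works in the plane. Lester and Sørensen, building on lemmas of Hair and Sahai, extended this to all dimensions.

**Theorem 2.2** (Theorem 1.1 in [6]). *For some $k=O(d\log n\log\log n)$, almost every list of $k$ templates separates orbits.*

These are the closest earlier results. They apply to lists with algebraically independent coordinates, but they do not name rational templates or bound the distortion. For fixed $d$, our explicit list is also asymptotically shorter than the lists in Theorem 2.2.

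Our proof uses neither theorem, but it borrows several ideas. Encoding equal projections by colored matchings, and choosing colors at random, come from [7]. Heavy and light branches of a tree come from [10]. The principle that independence of edge labels limits the average degree of a graph to a logarithm appears in [1]. Using integers with no short additive relations in place of generic numbers goes back at least to [9].

## 3 The Templates

Fix an integer $h$ with $1\le h\le\lceil\log_2d\rceil$, and put
$$N=2n,\qquad r=\lceil\log_2N\rceil,\qquad b=\lceil d^{1/h}\rceil,\qquad M=br .$$
Then $r\ge2$ and $2\le b\le d$. The number $k\ge b$ of templates will be chosen in Section 5.

### 3.1 Evasive Exponents

**Definition 3.1.** Let $a_1,\dots,a_k$ be distinct positive integers. A set $\Sigma\subseteq\{0,\dots,b-1\}\times\mathbb Z$ **hits** the index $i$ if it contains $(c,m)$ and $(c',m')$ with $c\ne c'$ and
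$$|m+ca_i-m'-c'a_i|\le1 .$$
The sequence is **$\kappa$-evasive** if no set with at most $M$ elements hits more than $\kappa M$ indices.

Choosing one such pair for each index that is hit gives a multigraph on $\Sigma$. If the edges indexed by $S$ form a cycle, then adding the inequalities around it gives integers $\gamma_i$ with
$$\Big|\sum_{i\in S}\gamma_ia_i\Big|\le|S|,\qquad 0<|\gamma_i|<b. \tag{1}$$

**Lemma 3.1.** *Let $g\ge1$ be an integer, let $q$ be the least prime above $k$, and let $Q=2gbq$. The sequence*
$$a_i=\sum_{l=0}^{2g-1}(i^l\bmod q)\,Q^{l+1}$$
*is $2M^{1/g}$-evasive.*

*Proof.* Suppose (1) holds with $1\le|S|\le2g$. The sum is a multiple of $Q$, so it vanishes. Each coefficient $\sum_i\gamma_i(i^l\bmod q)$ has absolute value less than $Q$, so all these coefficients vanish. Reducing modulo $q$ gives a Vandermonde system that forces $q\mid\gamma_i$, which is impossible.

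Hence the $a_i$ are distinct, and the multigraph has no cycle of length at most $2g$. If it had more than $M(M^{1/g}+1)$ edges, it would have a subgraph of minimum degree greater than $M^{1/g}+1$. Two non-backtracking walks of length $g$ from one vertex of that subgraph would then share an endpoint, producing such a cycle. □

**Lemma 3.2.** *Let $A_0=(kM)^5$, and choose the $a_i$ independently and uniformly from the integers in $(iA_0,(i+1)A_0]$. With probability at least $1-n^{-2}$, the sequence is $3$-evasive.*

*Proof.* Suppose a set of $M$ elements hits $3M$ indices. Record the first coordinates of its elements, the indices, and the corresponding edges. There are at most $b^M(kM^2)^{3M}$ records.

For a given record, fix a spanning forest and condition on its exponents. At least $2M$ edges remain. By (1), the exponent of each remaining edge is confined to at most $3M$ values. The failure probability is therefore at most
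$$b^M(kM^2)^{3M}(3M/A_0)^{2M}\le2^{-M}\le n^{-2}.\qquad\square$$

### 3.2 The Construction

Fix a $\kappa$-evasive sequence, and let $\pi_i$ be the $i$th odd prime, so that $\pi_k\le2^{k+1}$. Put
$$W=100\,b\max_ia_i,\qquad R=2^{10^4k^2dr},\qquad \eta=R^{-1/100},\qquad R_l=R^{W^l}.$$
The number $1/\eta$ exceeds $4d$, $2N$ and $\pi_k^d$.

We number the coordinates $j=0,\dots,d-1$. Write $j=\sum_{l<h}j_lb^l$ in base $b$, and set $\omega(j)=\sum_{l<h}j_lW^l$.

**Definition 3.2.** The template $z_i\in\mathbb Z^d$ has entries
$$z_{ij}=\pi_i^{\,j}R^{a_i\omega(j)} .$$

When $h=1$ we have $z_i=(1,s_i,\dots,s_i^{d-1})$ with $s_i=\pi_iR^{a_i}$. Up to a fixed rescaling of the coordinates, these are points on the curve used in [4].

A **block of height $l$**, where $0\le l\le h$, is a maximal set of coordinates that agree in the digits $j_l,\dots,j_{h-1}$. The blocks form a tree whose leaves are the single coordinates. For a block $J$ of height $l<h$, let $c(J)$ be the common digit $j_l$ of its members.

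Suppose $J$ and $J'$ have height $l<h$ and are equal or are siblings. For $j\in J$ and $j'\in J'$,
$$\big|\log_{R_l}(z_{ij}/z_{ij'})-(c(J)-c(J'))a_i\big|\le\tfrac1{50}. \tag{2}$$
Indeed, the lower digits contribute at most $a_ibW^{l-1}/W^l\le1/100$, and the prime contributes at most $1/100$.

**Lemma 3.3.** *Let $J$ be a block with $|J|\ge2$, and let $u\in\mathbb R^J$ be nonzero. There are at most $|J|$ indices $i$ for which the two largest of the numbers $z_{ij}|u_j|$, $j\in J$, are within a factor $4/\eta$ of each other.*

*Proof.* The lines $a\mapsto\log_R|u_j|+a\,\omega(j)$, for $u_j\ne0$, have distinct integer slopes. Their upper envelope has fewer than $|J|$ corners, and each corner is at distance less than $1/2$ from at most one $a_i$.

For every other $i$, a single line is on top throughout $[a_i-\frac12,a_i+\frac12]$. At $a_i$ it exceeds all the other lines by at least $1/2$. The corresponding term then exceeds the others by a factor of at least $R^{1/2}\pi_k^{-d}>4/\eta$. □

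## 4 Nearly Orthogonal Matchings

Fix a set $P\subseteq\mathbb R^d$ with $|P|\le N$. For each $i$, let $\mathcal M_i$ be a matching on $P$, not necessarily perfect, whose edges $\{p,q\}$ satisfy
$$|\langle z_i,p-q\rangle|\le\|p-q\|_\infty/R. \tag{3}$$
We say that these edges have **color** $i$, and we count an edge once for each of its colors. Our goal is to bound the total number of edges.

Condition (3) forces two terms of the inner product to have nearly the same size. In some cases one endpoint's position within $P$ accounts for both sizes, and the evasive exponents limit how often this happens. Most other edges give an equation between numbers attached to the two endpoints, and the primes limit how many such equations can hold.

### 4.1 Cells

Let $\theta\in[0,1)$ be an offset, to be chosen below. Given a block $J$ of height $l<h$ and $m\in\mathbb Z$, join $p,q\in P$ whenever $\|p_J-q_J\|_\infty\le R_l^{m+\theta}$. The connected components are the **cells of $J$ at level $m$**. In the coordinates of $J$, each has diameter at most $NR_l^{m+\theta}$. Cells of different blocks or levels are regarded as different objects.

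Every cell $v$ at level $m$ lies in a **parent** cell $v^+$ at level $m+1$. In each parent, choose one child with the most points and call it **heavy**. The other children are **light**. The **cost** of a light cell is
$$t(v)=\log_2(|v^+|/|v|)\ge1 .$$
By telescoping, every $p\in P$ and every such block $J$ satisfy
$$\sum_{\text{light cells }v\ni p\text{ of }J}t(v)\le r. \tag{4}$$
In particular, $p$ lies in at most $r$ light cells of $J$.

For each light cell $v$ of $J$, choose a point $x\in v$ and a point $y$ in the heavy child of $v^+$. Put $u_v=x_J-y_J$.

### 4.2 Three Types of Edges

Consider an edge $\{p,q\}$ of color $i$. Write
$$\Delta=p-q,\qquad T_j=z_{ij}|\Delta_j|,\qquad T=\max_jT_j\ge\|\Delta\|_\infty .$$
Call the coordinate $j$ **large** if $T_j\ge\eta T$. By (3) there are at least two large coordinates.

Let $J^*$ be the lowest block containing all the large coordinates, and let $l+1$ be its height. The children of $J^*$ that contain a large coordinate are the **large blocks** of the edge. There are at least two, and they do not depend on $\theta$.

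For a large block $J$, inequality (2) gives
$$z_{ij}\|\Delta_J\|_\infty\le R_l^{1/50}\,T\qquad(j\in J). \tag{5}$$
Hence $|\Delta_j|\ge R_l^{-3/100}\|\Delta_J\|_\infty$ when $j\in J$ is large.

Let $m_J$ be the highest level at which $p$ and $q$ lie in different cells of $J$. Then
$$R_l^{m_J+\theta}<\|\Delta_J\|_\infty\le NR_l^{m_J+1+\theta}.$$
For large $j\in J$, it follows that $\log_{R_l}|\Delta_j|-\theta-m_J$ lies in $[-0.03,1.01]$.

The terms $T_j$ of two large coordinates differ by a factor of at most $1/\eta$. Using (2), we see that for distinct large blocks $J,J'$ the integer $m_J+c(J)a_i-m_{J'}-c(J')a_i$ has absolute value at most $1.07$. Thus
$$|m_J+c(J)a_i-m_{J'}-c(J')a_i|\le1. \tag{6}$$

The level-$m_J$ cells of $p$ and $q$ have the same parent, so at least one of them is light. We say that the corresponding endpoint is **light in $J$**.

We now choose $\theta$. For each edge, select two of its large blocks. Discard the edge if, for either selected block $J$, the fractional part of $\log_{R_l}\|\Delta_J\|_\infty-\theta$ is less than $1/10$. By averaging, we can fix $\theta$ so that at most one fifth of the edges are discarded. We divide the remaining edges into three types.

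**Type I: one endpoint is light in two large blocks.** Fix this endpoint $p$ and the block $J^*$. Let $\Sigma$ consist of the pairs $(c(J),m)$ such that $J$ is a child of $J^*$ and $p$ lies in a light cell of $J$ at level $m$.

By (4) we have $|\Sigma|\le M$, and by (6) the set $\Sigma$ hits the color of the edge. Each color has at most one edge at $p$, so there are at most $\kappa M$ such edges. There are at most $h\lceil d/b\rceil\le2hd/b$ choices of $J^*$. Therefore
$$\#\{\text{type I edges}\}\le2\kappa hdr|P|. \tag{7}$$

Every other remaining edge has exactly two large blocks $J$ and $J'$, by the pigeonhole principle. After naming the endpoints suitably:

- $p$ lies in a light cell $v$ of $J$, and $q$ lies in the heavy child of $v^+$;
- $q$ lies in a light cell $v'$ of $J'$, and $p$ lies in the heavy child of $(v')^+$.

Since the edge was not discarded, $\|\Delta_J\|_\infty\ge R_l^{m_J+\theta+1/10}$. The bound on cell diameters then gives $\|u_v-\Delta_J\|_\infty\le2NR_l^{-1/10}\|\Delta_J\|_\infty$. By (5),
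$$\big|\,z_{ij}|u_{v,j}|-T_j\big|\le\eta^2T\qquad(j\in J). \tag{8}$$
The same holds for $v'$ and $J'$.

**Type II: one of these two blocks contains two large coordinates.** Suppose it is $J$. By (8), two of the numbers $z_{ij}|u_{v,j}|$ are at least $\eta T/2$, and all are at most $2T$. Lemma 3.3 allows at most $|J|$ colors for each pair $(p,v)$. The blocks of each height have total size $d$, so (4) gives
$$\#\{\text{type II edges}\}\le hdr|P|. \tag{9}$$

**Type III: the only large coordinates are one $j\in J$ and one $j'\in J'$.** Here (3) gives $|T_j-T_{j'}|\le d\eta T$. Together with (8), this yields
$$\Big|\ln|u_{v',j'}|-\ln|u_{v,j}|-\ln\frac{z_{ij}}{z_{ij'}}\Big|\le3d\eta. \tag{10}$$

### 4.3 Walks on Type III Edges

A **site** of the block $J$ is a pair $(v,j)$, where $v$ is a light cell of $J$ and $j\in J$. A **state** of this site is a triple $(p,v,j)$ with $p\in v$. Sites and states inherit the level, cost and parent of their cell.

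A type III edge joins the sites $(v,j)$ and $(v',j')$. It also joins the states $(p,v,j)$ and $(q,v',j')$. This defines two colored multigraphs, the **site graph** and the **state graph**. Walks in the state graph project to walks in the site graph. The edges at any one state have distinct colors.

**Lemma 4.1.** *On a closed walk of length at most $25kr$ in the site graph, no color occurs exactly once.*

*Proof.* Let $F$ be the product of the ratios $z_{ij}/z_{ij'}$ along the walk. Adding (10) around the walk gives $|\ln F|\le75kdr\eta$.

The number $F$ is a power of $2$ times $\prod_i\pi_i^{\gamma_i}$, where $\sum_i|\gamma_i|\le25kdr$. If color $i$ occurs exactly once, then $\gamma_i\ne0$, so $F\ne1$. In lowest terms, either the numerator or the denominator of $F$ is odd, and hence at most $\pi_k^{25kdr}\le\eta^{-1/2}$. Therefore
$$|\ln F|\ge\ln(1+\eta^{1/2})>75kdr\eta,$$
a contradiction. □

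**Lemma 4.2.** *Let $1\le\tau\le6r$, and let $H$ be a subgraph of the state graph with minimum degree at least $64\tau$. A simple random walk in $H$, started at any state, lies in a given site after $2\tau$ steps with probability at most $4^{-\tau}$.*

*Proof.* We may assume that some walk of this length reaches the site. Fix one, and let $S$ be its set of colors. By Lemma 4.1, any other walk of this length that reaches the site uses each of its colors outside $S$ at least twice. So at least $\tau$ of its steps use a color that belongs to $S$ or has already occurred.

Given the past, a step does this with probability at most $4\tau/(64\tau)=1/16$. The required probability is thus at most $\binom{2\tau}{\tau}16^{-\tau}\le4^{-\tau}$. □

Comparing Lemma 4.2 with the total number of sites would bound the average degree of the state graph by $O(\log(dn))$. Since each point may lie in $r$ light cells of a block, this would lose a logarithm. The next proposition avoids the loss by comparing only with sites whose parent contains the starting point.

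**Proposition 4.1.** *Let $t$ be an integer with $1\le t\le2r$. Let $\mathcal V$ be a set of sites of one block $J$, each of cost at most $t$, and let $\mathcal V'$ be any set of sites of other blocks. If these sites have $\nu$ states in total, then at most $826\,t\nu$ edges join $\mathcal V$ to $\mathcal V'$.*

*Proof.* Let $G$ be the bipartite subgraph of the state graph formed by these edges, and let $e(G)$ be its number of edges. Call the states of $\mathcal V$ **left** and those of $\mathcal V'$ **right**. Put $\ell=t+2$.

A **climb** is a walk in $G$ of length at most $4\ell$, beginning and ending at left states, whose last state has the highest level among all its left states. Ties are allowed.

The two points of an edge lie in the parent cell of its left state, and the cells of $J$ are nested. So whenever a walk ends at a left state of highest level, *all its points lie in the parent cell of its last state*.

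For a set $I$ of colors and a left state $\xi$, let $\rho_I(\xi)$ be the number of sites at which climbs from $\xi$ with colors in $I$ can end. Call $\xi$ **rich** for $I$ if $\rho_I(\xi)\ge2^{t+3}$.

*Step 1: for every $I$, at most $128\ell\nu$ edges with colors in $I$ have a left end that is not rich.*

Otherwise these edges contain a subgraph $H$ of minimum degree at least $128\ell$. Start a simple random walk in $H$ at a left state chosen with probability proportional to its degree. Let $\xi_0,\dots,\xi_{2\ell}$ be its successive left states.

This sequence has the same distribution as its reversal. With probability at least $1/2$, therefore, its highest level is attained at some index $\tau\in[\ell,2\ell]$. Fix a starting state $\xi_0$ for which this event has conditional probability at least $1/2$. On that event, the walk up to $\xi_\tau$ is a climb.

By Lemma 4.2, any given site is visited at one of these indices with probability at most $\sum_{\tau\ge\ell}4^{-\tau}<2\cdot4^{-\ell}$. Hence
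$$\rho_I(\xi_0)\ge4^{\ell-1}\ge2^{t+3},$$
contrary to the choice of $H$.

*Step 2: for some $I$, many edges are anchored.*

Call an edge $\xi\zeta$, with $\xi$ on the left, **$I$-anchored** if all of the following hold:

- its color is not in $I$;
- $\rho_I(\xi)\ge2^{t+2}$;
- there is an edge $\xi'\zeta$ with color in $I$ such that $\rho_I(\xi')\ge2^{t+2}$ and the level of $\xi'$ is at least that of $\xi$.

Fix $I$. Call a color $i$ **pivotal** for $\xi$ if $\rho_{I\setminus\{i\}}(\xi)<\rho_I(\xi)/2$. Choose one climb for each site counted by $\rho_I(\xi)$. A pivotal color occurs on more than half of these climbs, and each climb has at most $4\ell$ colors. So at most $8\ell$ colors are pivotal for $\xi$.

At each right state $\zeta$, consider the edges with color in $I$ and a rich left end. If there are any, distinguish one, $\xi_\zeta\zeta$, whose left end has the highest level.

Call an edge $\xi\zeta$ of color $i\in I$ **good** if $\xi$ is rich, the edge is not the distinguished one, and $i$ is pivotal for neither $\xi$ nor $\xi_\zeta$. A good edge is $(I\setminus\{i\})$-anchored. By Step 1, and because the colors at a state are distinct, all but
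$$(128\ell+8\ell+1)\nu\le137\ell\nu$$
of the edges with colors in $I$ are good.

Now include each color in $I$ independently with probability $1/2$. For an edge of color $i$, the set $I\setminus\{i\}$ given $i\in I$ has the same distribution as $I$ given $i\notin I$. So the edge is at least as likely to be $I$-anchored as to be good. We may therefore fix $I$ with at least
$$e(G)/2-137\ell\nu$$
anchored edges.

*Step 3: at most $2\nu$ edges are $I$-anchored.*

Mark each site of $\mathcal V$ independently with probability $2^{-t}$. Let $\xi\zeta$ be anchored, with witness $\xi'$. Call it **successful** if both $\xi$ and $\xi'$ have a climb, with colors in $I$, that ends at a marked site. This has probability at least $1-2e^{-4}>1/2$.

Let $p$ be the point of $\xi$. The parent cells of both marked sites contain $p$. For the climb from $\xi'$, this follows by prefixing the walk $\xi,\zeta,\xi'$ and using the condition on levels.

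Joining the two climbs through $\xi,\zeta,\xi'$ gives a walk between the marked sites of length at most $8\ell+2\le25r$. It uses the color of $\xi\zeta$ exactly once, and all its other colors lie in $I$.

Fix $p$, and consider the marked sites whose parent contains $p$. Form a multigraph on them with one edge for each successful edge whose left point is $p$. These successful edges have distinct colors outside $I$, so there are at most $k$ of them. A loop or cycle in the multigraph would give a closed walk forbidden by Lemma 4.1. The multigraph is thus a forest, and it has no more edges than vertices.

Summing over $p$, the expected number of successful edges is at most
$$2^{-t}\sum_{(v,j)\in\mathcal V}|v^+|\le\sum_{(v,j)\in\mathcal V}|v|\le\nu .$$
This proves Step 3.

Steps 2 and 3 give $e(G)\le(274\ell+4)\nu\le826\,t\nu$, since $\ell\le3t$. □

We can now count the type III edges. For each edge, choose an end of least cost $t(v)$. Let $J$ be its block, and let $t$ be the power of two with $t/2<t(v)\le t$. Then $1\le t\le2r$.

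For each pair $(J,t)$, apply Proposition 4.1 with the following sets:

- $\mathcal V$ consists of the sites of $J$ with cost in $(t/2,t]$;
- $\mathcal V'$ consists of the sites of the siblings of $J$ with cost greater than $t/2$.

Let $\nu_{J,t}$ be the number of their states, and let $J^*$ be the parent block of $J$. A state of cost $t(v)$ is counted only when $t<2t(v)$, and those powers of two sum to at most $4t(v)$. By (4),
$$\sum_t t\,\nu_{J,t}\le4|J^*|\,r|P| .$$
Since $\sum_J|J^*|\le hbd$, we obtain
$$\#\{\text{type III edges}\}\le3304\,hbdr|P|. \tag{11}$$

The three types account for at least four fifths of all edges. Adding (7), (9) and (11) proves the following theorem.

**Theorem 4.1.** *Let the templates be those of Definition 3.2, built from a $\kappa$-evasive sequence. If $|P|\le2n$ and the matchings $\mathcal M_i$ satisfy (3), then*
$$\sum_{i=1}^k|\mathcal M_i|\le K|P|,\qquad\text{where } K=hdr(3\kappa+4200b).$$

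## 5 The Embedding

Suppose two clouds have nearly equal sorted projections. We will group their points into clusters at increasing scales. Theorem 4.1 forces the number of unbalanced clusters to fall by a constant factor at each scale.

**Proposition 5.1.** *In the setting of Theorem 4.1, suppose $k\ge6K$, and let $Z=\max_i\|z_i\|_1$. Then $\Phi_{\boldsymbol z}$ is bi-Lipschitz with distortion at most $Z^{22r}$.*

*Proof.* Sorting is $1$-Lipschitz in both the Euclidean norm and the maximum norm. So $\sqrt k\,Z$ is an upper Lipschitz constant.

Suppose $\|\Phi_{\boldsymbol z}(X)-\Phi_{\boldsymbol z}(Y)\|\le\delta$, where $\delta>0$. Put $\Lambda=3ZN^2R$ and $\delta_m=\Lambda^m\delta$ for $m\ge0$.

Among the $N$ columns of $X$ and $Y$, join those at distance at most $\delta_m$ in the maximum norm. Call the components **$m$-clusters**. The **charge** of a cluster is its number of columns from $X$ minus its number from $Y$. Choose one point in each $m$-cluster as its representative. Let $P_m$ be the set of representatives of clusters with nonzero charge, and let $n_m=|P_m|$.

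Move every column to its representative. The sorted projections of the two new clouds differ in each entry by at most
$$\delta'=3ZN\delta_m .$$
Fix $i$, and link two representatives when their projections onto $z_i$ differ by at most $\delta'$. Matching the new clouds in sorted order never leaves a linked component. Each component therefore has total charge zero, and cannot contain exactly one point of $P_m$.

Pairing points of $P_m$ within components gives a matching with at least $n_m/3$ edges. Each edge satisfies
$$|\langle z_i,p-q\rangle|\le N\delta'=\delta_{m+1}/R .$$
An edge whose ends lie in different $(m+1)$-clusters has $\|p-q\|_\infty>\delta_{m+1}$, and so satisfies (3).

Every charged $(m+1)$-cluster contains a point of $P_m$. Hence at most $n_m-n_{m+1}$ edges of the matching have both ends in one $(m+1)$-cluster. Applying Theorem 4.1 to the other edges, for all $i$, gives
$$k\Big(\frac{n_m}3-(n_m-n_{m+1})\Big)\le Kn_m .$$
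Thus $n_{m+1}\le\frac56n_m$.

Since $(5/6)^4<1/2$ and $n_0\le2^r$, we have $n_{4r}=0$. We can then match $X$ to $Y$ within the $4r$-clusters, which gives
$$D(X,Y)\le\sqrt{nd}\,N\Lambda^{4r}\delta .$$
This proves a lower Lipschitz bound; when the two images coincide, let $\delta\to0$. Each of $3$, $\sqrt k$, $\sqrt{nd}$, $N$ and $R$ is at most $Z$, so the distortion is at most $Z^{4+20r}\le Z^{22r}$. □

It remains to choose $k$ and the exponents.

**Theorem 5.1.** *There is an absolute constant $C$ with the following property. Let $n,d\ge2$ and $r=\lceil\log_2 2n\rceil$. Choose integers $1\le h\le\lceil\log_2d\rceil$ and $1\le g\le\lceil\log_2r\rceil$, and put $b=\lceil d^{1/h}\rceil$.*

*(a) Take*
$$k=\big\lceil 3\cdot10^4\,hbd\,r^{1+1/g}\big\rceil=O\big(h\,d^{1+1/h}\,r^{1+1/g}\big)$$
*and the exponents of Lemma 3.1. The templates of Definition 3.2 have entries of at most $(dr)^{Cgh}$ bits and can be computed deterministically in time $(dr)^{Cgh}$. The map $\Phi_{\boldsymbol z}$ is bi-Lipschitz on $\mathbb R^{d\times n}/S_n$, with distortion at most $2^{(dr)^{Cgh}}$.*

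*(b) Take $k=3\cdot10^4\,hbdr$ and the random exponents of Lemma 3.2. The entries have at most $(dr)^{Ch}$ bits. With probability at least $1-n^{-2}$, the map $\Phi_{\boldsymbol z}$ is bi-Lipschitz, with distortion at most $2^{(dr)^{Ch}}$.*

*Proof.* In (a) we have $\kappa=2(br)^{1/g}\le2br^{1/g}$. In (b) we have $\kappa=3$ with the stated probability. In both cases $k\ge6K$, so Proposition 5.1 applies.

Also $k=(dr)^{O(1)}$. The largest exponent is $(dr)^{O(g)}$ in (a) and $(dr)^{O(1)}$ in (b). Since $\omega(j)<W^h$,
$$\log_2z_{ij}\le d(k+1)+10^4k^2dr\cdot a_iW^h .$$
This gives the bounds on bit length and distortion. Finding the primes and exponents, and writing out the entries, takes time polynomial in $k$, $d$ and this bit length. □

The first row of the table in Section 1 is part (a) with $h$ and $g$ as large as allowed. The second is part (a) with each of $h$ and $g$ equal to the smaller of $\lceil1/\varepsilon\rceil$ and its upper limit. The third is part (b) with $h=1$.

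## 6 Discussion

### 6.1 Complexity

Evaluating $\Phi_{\boldsymbol z}$ takes $O(kn(d+\log n))$ arithmetic operations and comparisons. For fixed $d$ and $g=\lceil\log_2r\rceil$, the target dimension is $O(n\log n)$ and the operation count is $O(n\log^2n)$. The corresponding figures in [4] are $O(n^2)$ and $O(n^2\log n)$. In this case our entries have $(\log n)^{O(\log\log n)}=n^{o(1)}$ bits. So clouds with integer coordinates of $n^{o(1)}$ bits are embedded in $n^{1+o(1)}$ bit operations.

These are asymptotic statements. With the constants above, the templates of [4] remain the practical choice at ordinary sizes.

Some growth in the entries is unavoidable, by a counting argument of the kind used in [2]. Suppose the templates have integer entries in $[0,H]$, and put $m=\lfloor\sqrt n\rfloor$. Consider the $2^{m^2}$ subsets of the grid $\{1,\dots,m\}^2$ in the first two coordinates. They have at most $(n+1)^{k(2Hm+1)}$ different lists of projections. Two subsets with the same projections have the same size, and can be padded with common points to give two clouds of size $n$. Injectivity therefore requires
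$$k(2Hm+1)\log_2(n+1)\ge m^2 .$$
If $k$ is polylogarithmic in $n$, some entry must have $\Omega(\log n)$ bits.

### 6.2 Other Group Actions

Question 1.1 of [4] asks for explicit bi-Lipschitz invariants of an arbitrary finite orthogonal group. Our templates give such invariants, and they depend only on the dimension and the order of the group.

**Corollary 6.1.** *Let $G\le\mathrm O(d)$ have order $n$, where $n,d\ge2$, and take the templates of Theorem 5.1(a). The coorbit map*
$$x\mapsto\big(\mathtt{sort}(\langle\sigma x,z_i\rangle:\sigma\in G)\big)_{i=1}^k$$
*is bi-Lipschitz on $\mathbb R^d/G$, with the same bound on distortion. In particular, $O(d\log d\log|G|)$ explicit templates suffice.*

*Proof.* This map is $\Phi_{\boldsymbol z}$ applied to the cloud $(\sigma x)_{\sigma\in G}$. Choose $\gamma\in G$ minimizing $\|x-\gamma y\|$. Every point in the cloud of $x$ is at distance at least $\|x-\gamma y\|$ from every point in the cloud of $y$. Matching $\sigma x$ with $\sigma\gamma y$ attains this bound for all $\sigma$. The distance between the clouds is thus $\sqrt n$ times the distance between the orbits, and Theorem 5.1 applies. □

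## 7 Conclusion

We have constructed explicit integer templates whose number is within a factor $O(\log d)$ of the lower bound in Theorem 2.1, and we have bounded the distortion of the resulting embedding. In fixed dimension their number has the optimal order $\log n$, and they can be taken on the rational normal curve.

Three questions remain. The first is whether the factor $\log d$ can be removed from the construction. The second is whether Lemma 3.2 can be derandomized, which in fixed dimension would give $O(\log n)$ explicit templates with polylogarithmically many bits. The third is whether $O(\log n)$ templates can achieve polynomial distortion in fixed dimension. The best bound proved here for that number is quasi-polynomial.
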